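# Limits of Universal Deception in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ntemos, Bordignon, Vlaski and Sayed showed that one agent who does not know the true state can mislead a log-linear social learning network by using fake likelihoods. The distortion must be large enough for the network at hand, even in their strategy for unknown divergences. We ask whether one time-invariant fake model can be *universal*, meaning that it drives the belief in the truth to zero almost surely, in every state and on every finite strongly connected network. Suppose that the adversary's observations are atomless, have bounded likelihood ratios, and have a different law under each hypothesis. With two hypotheses, no universal attack exists. With three, universal attacks exist and have a sharp speed limit: they can push the belief in the truth at time $i$ below $\exp(-i^{1+c/\log\log i})$ for every $c<\kappa$ and for no $c>\kappa$, where $\kappa$ is an explicit constant of the observation model. With four or more, every speed is attainable. We also characterize existence for all atomless models with finite divergences, and determine the time needed to take over a large homogeneous complete network.

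## I. INTRODUCTION

In social learning, agents identify an unknown state by alternating between a Bayesian update on private data and a pooling of their neighbors' beliefs. When everyone uses the correct likelihoods and the state is identifiable, log-linear pooling rejects false hypotheses exponentially fast [3].

An *inferential attack* [1], [2] replaces the likelihoods of an agent and leaves the rest of the protocol unchanged. It can be carried out once, by someone who corrupts the model stored in a device and then leaves. Such an attacker may know neither the state nor the network that the device will join. We determine when a single corrupted model defeats all networks, and how quickly it can do so.

### A. Prior works

The closest work is [1], with its conference version [2]. It treats two hypotheses, finite alphabets, and fake likelihoods bounded below by $\epsilon$. Its Theorem 2 deceives the network in both states when the network divergences are known. Its Theorem 4 covers unknown divergences under a separability condition, provided that $\epsilon$ is small enough. The required $\epsilon$ still depends on those divergences, so both results give an attack for each network rather than one attack for all networks. Other work concerns defenses [4] and the identification of malicious agents [5].

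Our question leads to random walks with infinite mean. Kesten [6] and Erickson [7] determined their behavior on the line, and our impossibility result for two hypotheses is an application of Erickson's test. Three hypotheses give a planar walk that must avoid a different cone under each of three comparable step laws. Directions of multidimensional walks are studied in [8], but we know of no earlier growth bound for this problem.

Three ideas come from elsewhere. The contrast between bounded and unbounded likelihood ratios is classical in sequential learning [9]–[11]. The use of ever rarer events on ever longer time scales goes back to Cover's finite-memory tests [9]. Lemma 3 rests on the correlation bound for partial sums in [12].

### B. Our Contribution

We consider one adversary with positive, time-invariant fake likelihoods. No attack on a finite alphabet is universal, so we allow general observation spaces. Our constructions need atomless observations, while our converses do not.

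First, we characterize the atomless models that admit a universal attack (Theorem 1).

Second, for three distinct observation laws with bounded likelihood ratios, we find the optimal speed of a universal attack, including its constant (Theorem 2). This is the main result. Its converse shows that the requirement to succeed on all networks slows an attack down on each one.

Third, this speed limit disappears once the adversary can distinguish two disjoint pairs of hypotheses (Theorem 3).

Under the respective assumptions, taking over a homogeneous complete network of size $N$ needs time $N^{\Theta(\log\log N)}$ with three hypotheses, and an arbitrarily slowly growing time with four (Corollary 1).

### C. Notation

Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $1_B$ is the indicator of $B$. We write $P_\theta$ and $E_\theta$ for probability and expectation when $\theta$ is true. In almost sure (a.s.) statements, the constant in $O(i)$ may be random.

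## II. SYSTEM MODEL

The hypotheses are $\Theta=\{1,\dots,M\}$, with $M\ge2$, and $\theta^\star$ is the true one. Agent $k$ observes $\zeta_{k,i}$ at time $i\ge1$ and has likelihoods $L_k(\cdot|\theta)$. Agent $0$ is the adversary. We abbreviate its observations by $\zeta_i$ and its likelihoods by $L$, and also use $P_\theta$ for the law of $\zeta_i$. The following assumptions hold throughout.

**Assumption 1 (Observations).** Each agent's observations are i.i.d. over time. Its likelihoods are strictly positive densities with finite pairwise KL divergences.

**Assumption 2 (Networks).** There are finitely many agents, their initial beliefs are positive, and the combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive.

The beliefs evolve by
$$\psi_{k,i}(\theta)\propto L_k(\zeta_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}}.\tag{1}$$
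An *attack* is a family of strictly positive densities $\widehat L(\cdot|\theta)$ that agent $0$ uses in place of $L(\cdot|\theta)$. As in [1], it does not depend on time or on past data.

**Definition 1 (Universal attack).** An attack is *universal* if $\mu_{k,i}(\theta^\star)\to0$ a.s. for every network containing agent $0$, every agent $k$ and every $\theta^\star$.

Define
$$b_{jk}=\operatorname*{ess\,sup}_\zeta\ \log\frac{L(\zeta|j)}{L(\zeta|k)}.$$
These numbers are nonnegative and satisfy $b_{jl}\le b_{jk}+b_{kl}$. The adversary has *bounded ratios* if all of them are finite. It is *atomless* if the laws $P_\theta$ have no atoms. A finite-valued signal accompanied by an independent uniform noise reading has both properties.

**Definition 2 (Types).** The adversary's model is of

- *type I* if all hypotheses, with at most one exception, have the same law;
- *type II* if $M=3$ and the three laws are distinct;
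- *type III* if, after relabeling, $P_1\ne P_2$ and $P_3\ne P_4$.

Every model has exactly one type. To check this for $M\ge4$, suppose that the model is not of type I, and let $P_1\ne P_2$. Either two of the remaining laws differ, or they all equal a law different from both $P_1$ and $P_2$. Both cases give type III.

Our converses use only the following networks. The network $\mathcal K_N$ consists of the adversary and $N$ normal agents, with uniform initial beliefs and all weights equal to $1/(N+1)$. The normal agents draw independent observations from one fixed model, whose divergences between distinct hypotheses lie in an interval $(d_1,d_2)$ with $0<d_1<d_2<\infty$.

## III. SOCIAL LEARNING WITH A UNIVERSAL ADVERSARY

We describe attacks by nonnegative *penalties* $g_\theta(\zeta)$. For a given attack we take
$$g_\theta(\zeta)=\log\frac{\max_{\theta'}\widehat L(\zeta|\theta')}{\widehat L(\zeta|\theta)}.\tag{2}$$
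To build an attack from given penalties, we normalize
$$\widehat L(\zeta|\theta)\propto L(\zeta|\theta)e^{-g_\theta(\zeta)}\tag{3}$$
over $\zeta$. Fix an agent $k$ and let $w_s=[A^s]_{0k}$. By the Perron–Frobenius theorem,
$$0\le w_s\le1,\qquad \sum_s|w_s-u|<\infty,\tag{4}$$
where $u>0$ is the adversary's centrality. Put
$$S_i^w(Y)=\sum_{t=1}^i w_{i-t+1}Y(\zeta_t),\qquad G_i^w(\theta)=S_i^w(g_\theta)-\min_{\theta'}S_i^w(g_{\theta'}).$$
We drop the superscript when $w\equiv1$, and say that $\theta$ *leads* at time $i$ if $G_i(\theta)=0$.

**Lemma 1 (Reduction to the adversary's penalties).** Under either (2) or (3), a.s.,
$$-\log\mu_{k,i}(\theta^\star)=G_i^w(\theta^\star)+O(i).\tag{5}$$
Every universal attack satisfies
$$G_i(\theta)/i\to\infty\quad P_\theta\text{-a.s., for every }\theta.\tag{6}$$

*Proof.* See Appendix A.

Bounded penalties violate (6). In particular, no attack in [1] is universal.

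### A. Existence of universal attacks

**Theorem 1 (Existence).** An atomless adversary has a universal attack unless its model is of type I with bounded ratios. A model of type I with bounded ratios admits no universal attack, on any observation space.

*Proof.* See Appendix B.

For two hypotheses, a universal attack therefore exists if the adversary observes a Gaussian with a state-dependent mean. None exists if it observes a binary symmetric channel, even together with independent noise.

### B. Attack strategies with three hypotheses

For a model of type II with bounded ratios, define
$$\kappa=\tfrac13\max\{b_{21}+b_{32}+b_{13},\ \ b_{12}+b_{23}+b_{31}\}>0.\tag{7}$$

**Theorem 2 (Optimal speed with three hypotheses).** Let the model be of type II with bounded ratios.

1. If the adversary is atomless and $0<c<\kappa$, there is a universal attack such that
$$\mu_{k,i}(\theta^\star)\le\exp\big(-i^{\,1+c/\log\log i}\big).$$
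2. If $c>\kappa$, every universal attack satisfies
$$\mu_{k,i}(\theta^\star)\ge\exp\big(-i^{\,1+c/\log\log i}\big).$$

Each inequality holds a.s. for all large $i$, for every network, agent and state.

*Proof.* See Appendices C and D.

The rate has the following explanation. By (6), the attack needs ever larger penalties. Each new size first appears through one observation, which carries bounded evidence and may well penalize a false hypothesis. With two hypotheses, this puts the truth back in the lead.

With three hypotheses, the attack can raise one penalty at a time while the other two keep the truth from leading. Overlapping raises are dangerous, and making their probabilities summable costs a factor of about $m$ in time at the $m$-th raise. Thus about $\log i/\log\log i$ raises fit before time $i$. On average, each multiplies the drift by at most $e^\kappa$.

### C. Attack strategies with four or more hypotheses

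**Theorem 3 (No speed limit).** Let the adversary be atomless and of type III. For every function $r:\mathbb N\to(0,\infty)$, there is a universal attack such that $\mu_{k,i}(\theta^\star)\le e^{-r(i)}$ a.s. for all large $i$, for every network, agent and state.

*Proof.* See Appendix E.

*Remark 1.* Our attacks can be made arbitrarily close to the true model in total variation. Set all penalties in (3) to zero wherever $\max_\theta g_\theta\le B$. This changes (5) by $O(i)$ only, and the distance between $\widehat L(\cdot|\theta)$ and $L(\cdot|\theta)$ becomes at most $P_\theta(\max_{\theta'}g_{\theta'}>B)$.

*Remark 2.* Almost sure convergence, the notion used in [1], matters here. For $M=2$ and an informative atomless adversary, take $f_1,f_2$ as in Appendix E. Choose sets $Z_m$ as in (10) with $q_m=2^{-m}$, and put $g_\theta=2^mf_\theta$ on $Z_m$. Truncation at $2^m\le i\log i$ and Chebyshev's inequality, as in Feller's treatment of the St. Petersburg game, give $S_i^w(g_\theta)/(ui\log_2i)\to E_{\theta^\star}f_\theta$ in probability. This attack deceives every network in probability.

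## IV. ANALYSIS OF THE TAKEOVER TIME

**Corollary 1 (Takeover time).** Let the adversary be atomless. In every state, the following events on $\mathcal K_N$ have probability tending to one as $N\to\infty$. The attacks do not depend on $N$.

1. For type II with bounded ratios, any universal attack and $0<c<1/\kappa$, the true state has the largest belief at all times $1\le i\le N^{c\log\log N}$.
2. For type II with bounded ratios and $c>1/\kappa$, a suitable universal attack gives $\mu_{k,i}(\theta^\star)\le e^{-i}$ for all $i\ge N^{c\log\log N}$.
3. For type III and any $t(N)\to\infty$, a suitable universal attack gives $\mu_{k,i}(\theta^\star)\le e^{-i}$ for all $i\ge t(N)$.

*Proof.* See Appendix F.

*Example 1.* Let the adversary see the true state with probability $0.8$ and a uniformly chosen false state otherwise, together with independent uniform noise. For $M=2$, every fake model fails on some network. For $M=3$, we have $\kappa=\log8$, so the critical constant in the takeover time is $1/\log8$. For $M=4$, one fake model takes over $\mathcal K_N$ within $\log\log\log N$ steps, with probability tending to one.

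## V. CONCLUSIONS

The dependence on the network in the attacks of [1] cannot be removed for two hypotheses and bounded ratios. For atomless adversaries with distinct laws and bounded ratios, it can be removed with three hypotheses, at the sharp speed of Theorem 2, and with four or more at any speed. These conclusions concern one time-invariant adversary and almost sure deception. We have not treated coalitions or other pooling rules.

## APPENDIX A: PROOF OF LEMMA 1

Iterating (1) gives
$$\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta^\star)}=S_i^w(g_{\theta^\star}-g_\theta)+O(i).$$
Indeed, the omitted terms are initial conditions, normalizing constants, and true log-likelihood ratios with weights in $[0,1]$. The latter are integrable by Assumption 1, so the strong law applies. Maximizing over $\theta$ gives (5).

The two choices of penalties change $G_i$ by $O(i)$, so it suffices to prove (6) for (2). On $\mathcal K_N$,
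$$(N+1)\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta^\star)}=S_i(g_{\theta^\star}-g_\theta)-U_{Ni}(\theta),\tag{8}$$
where, for $\theta\ne\theta^\star$, $U_n(\theta)$ is a sum of $n$ i.i.d. variables with mean in $(d_1,d_2)$. If $\mu_{k,i}(\theta^\star)\to0$, then at each large time the left side is positive for some $\theta$. Hence $G_i(\theta^\star)\ge d_1Ni$ eventually. Since $N$ is arbitrary, (6) follows. ∎

## APPENDIX B: PROOF OF THEOREM 1

**Type I with bounded ratios.** We use Erickson's test [7, Thm. 2]. If $ED^+=\infty$ and $m(x)=E[D^+\wedge x]$, then
$$S_i(D)/i\to+\infty\ \text{a.s.}\iff E\Big[\frac{D^-}{m(D^-)};\,D<0\Big]<\infty.\tag{9}$$
The hypothesis and the integral condition are preserved by a change of measure whose density is bounded above and away from zero.

Suppose that (6) holds and $P_2=\dots=P_M$. Under $P_2$, no $\theta\ge2$ leads at large times, so hypothesis $1$ does. Thus $S_i(g_\theta-g_1)/i\to\infty$ for every $\theta\ge2$, which forces $E_2(g_\theta-g_1)^+=\infty$. By (9), the same limits hold under $P_1$. Then $1$ eventually leads under $P_1$, contradicting (6).

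**Type I with unbounded ratios.** There are exactly two laws, which we name $P$ and $Q$ so that $dQ/dP$ is unbounded. Choose disjoint sets $A_m\subset\{dQ/dP>m^6\}$ of positive probability, and put
$$g_Q=\sum_m m^4\,1_{A_m}/Q(A_m).$$
Then $E_Pg_Q<\infty$. By the strong law, there is an integer $n_m$ such that, with $Q$-probability at least $1-m^{-2}$,
$$S_{\lfloor i/2\rfloor}(g_Q)\ge im^4/4\quad\text{for all }i\ge n_m.$$
By atomlessness, choose disjoint sets $B_m\subset\{dQ/dP\le1\}$ with $0<P(B_m)\le1/(m^2n_m)$. Put $Y_m=1_{B_m}/P(B_m)$ and $g_P=\sum_mY_m$, so that $E_Pg_P=\infty$. In (3), give penalty $g_P$ to the hypotheses with law $P$, and $g_Q$ to the others.

For $Y\ge0$ and large $i$, (4) gives $\frac u2S_{\lfloor i/2\rfloor}(Y)\le S_i^w(Y)\le S_i(Y)$. Under $P$, the strong law now yields $S_i^w(g_P-g_Q)/i\to\infty$.

Under $Q$, the maximal inequality for averages gives
$$Q\big(\sup_iS_i(Y_m)/i>m^2\big)\le m^{-2}E_QY_m\le m^{-2}.$$
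Also, $B_m$ is visited by time $n_m$ with probability at most $m^{-2}$. Let $m(i)$ be the largest index of a set $B_m$ visited by time $i$. Then $m(i)\to\infty$. By the Borel–Cantelli lemma, eventually $i\ge n_{m(i)}$ and
$$S_i^w(g_Q-g_P)/i\ \ge\ u\,m(i)^4/8-m(i)^3-O(1)\to\infty.$$
By (5), the attack is universal.

**Types II and III.** These follow from the constructions in Appendices C and E. The last paragraph of Appendix C covers type II with unbounded ratios. ∎

## APPENDIX C: PROOF OF THEOREM 2, PART 1

Fix $\eta\in(0,1)$ and a finite family $\mathcal F$ of bounded nonnegative functions that contains the constant $1$. Set
$$q_m=\tfrac12(m!)^{-1-2\eta},\qquad n_m=\lceil m^\eta/q_m\rceil.$$
By Lyapunov's theorem, a finite-dimensional atomless vector measure has convex range [13, Thm. 5.5]. Since $\sum_{m\ge1} q_m\le1$, repeated application gives disjoint sets $Z_m$ with
$$E_\theta[f1_{Z_m}]=q_mE_\theta f\qquad(f\in\mathcal F,\ \theta\in\Theta).\tag{10}$$
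We call $Z_m$ *level* $m$.

**Lemma 2 (Separation of levels).** For every $\theta$ and every $w$ satisfying (4), the following hold $P_\theta$-a.s.

1. For all large $m$, no level above $m$ is visited by time $n_m$.
2. For each $f\in\mathcal F$, $\ \sup_{i\ge n_m}\big|S_i^w(f1_{Z_m})/(uiq_m)-E_\theta f\big|\to0$ as $m\to\infty$.

*Proof.* The first statement fails at $m$ with probability at most $2n_mq_{m+1}=O(m^{-1-\eta})$, which is summable.

The variable $f1_{Z_m}$ is bounded and has variance $O(q_m)$. For fixed $\delta>0$, Bernstein's maximal inequality gives
$$P_\theta\Big(\max_{i\le2n}|S_i(f1_{Z_m})-iq_mE_\theta f|>\delta nq_m\Big)\le2e^{-anq_m},$$
with $a>0$ independent of $m$ and $n$. For $n=2^jn_m$, these bounds are summable over $j\ge0$ and $m$. This proves the second statement for $w\equiv1$. In general, $|S_i^w(f1_{Z_m})-uS_i(f1_{Z_m})|$ is uniformly bounded by (4), while $iq_m\ge m^\eta$. ∎

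**Step 1: choice of three functions.** Read hypothesis indices modulo $3$, and label them so that the first sum in (7) is the maximum. Take $\eta<\kappa$. Put
$$\gamma_k=e^{b_{k,k-1}}>1,\qquad r_k(f)=E_kf/E_{k-1}f.$$
Over bounded, strictly positive $f$, the supremum of $r_k$ is $\gamma_k$. It is not attained, because $L(\cdot|k)<\gamma_kL(\cdot|k-1)$ on a set of positive measure. Also, $r_1(f)r_2(f)r_3(f)=1$.

We claim that there are such functions $f_1,f_2,f_3$ and numbers $\lambda_k$ with
$$\max\{r_k(f_{k-1}),\ \gamma_ke^{-\eta}\}<\lambda_k<r_k(f_k).\tag{11}$$
Take a sequence $\varphi_n$ with $r_3(\varphi_n)\to\gamma_3$ and $r_1(\varphi_n)$ convergent. If the second limit is $\gamma_1$, then $r_2(\varphi_n)\to1/(\gamma_1\gamma_3)<\gamma_2$. After a cyclic relabeling, we may therefore assume that $r_3(\varphi_n)\to\gamma_3$ and $\lim r_1(\varphi_n)<\gamma_1$.

Choose $f_1$ with $r_1(f_1)$ above both this limit and $\gamma_1e^{-\eta}$. Choose $f_2$ with $r_2(f_2)$ above both $r_2(f_1)$ and $\gamma_2e^{-\eta}$. Finally, take $f_3=\varphi_n$ for a large $n$. This proves the claim.

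**Step 2: the attack.** Normalize $E_kf_k=1$, and let $\mathcal F=\{1,f_1,f_2,f_3\}$. Put $x_m=\lambda_1\cdots\lambda_m$ and $F_m=x_mf_m$, with $F_m=0$ for $m\le0$. Then $F_{m+3}=\Lambda F_m$ for $m\ge1$, where $\Lambda=\lambda_1\lambda_2\lambda_3>e^{3(\kappa-\eta)}>1$.

By (11),
$$E_mF_{m-1}=r_m(f_{m-1})x_{m-1}<x_m,\qquad E_{m-1}F_m=x_m/r_m(f_m)<x_{m-1}.$$
By periodicity, there is $\delta>0$ such that, for all $m\ge2$,
$$E_m(F_m-F_{m-1})\ge\delta x_m,\qquad E_{m-1}(F_{m-1}-F_m)\ge\delta x_m.\tag{12}$$
Use (3) with the nonnegative penalties
$$g_k=\sum_{m\equiv k}(F_m-F_{m-3})\,1_{Z_m}/q_m.$$

**Step 3: its speed.** Let $n_m\le i<n_{m+1}$ with $m$ large. By Lemma 2, levels above $m+1$ have not been visited, and the errors from levels up to $m$ add up to $o(ix_m)$. The latter uses the geometric growth of $x_m$. Level $m+1$ only increases the penalty of hypothesis $m-2$. Telescoping gives
$$S_i^w(g_j)/(ui)=E_{\theta^\star}F_j+o(x_m)\quad(j=m-1,\ m),$$
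$$S_i^w(g_{m-2})/(ui)\ge E_{\theta^\star}F_{m-2}-o(x_m).$$
Compare $\theta^\star$ with hypothesis $m$ if $\theta^\star\equiv m-1$, and with hypothesis $m-1$ otherwise. In each case, (12) gives $G_i^w(\theta^\star)\ge\delta' i\Lambda^{m/3}$ for some $\delta'>0$.

Since $\log i\sim(1+2\eta)m\log m$,
$$\log\frac{G_i^w(\theta^\star)}{i}\ge\Big(\frac{\kappa-\eta}{1+2\eta}-o(1)\Big)\frac{\log i}{\log\log i}.$$
Choose $\eta$ so that $(\kappa-\eta)/(1+2\eta)>c$, and apply (5). ∎

If the ratios are unbounded, carry out Step 1 for a finite quantization of $\zeta$ that keeps the three laws distinct. Steps 2 and 3 then give a universal attack, as needed for Theorem 1.

## APPENDIX D: PROOF OF THEOREM 2, PART 2

Fix a universal attack with penalties (2), so that $\min_kg_k=0$. Let $R$ be the largest of $g_1,g_2,g_3$, and let $W$ be their median. Write $P=P_1$ and $E=E_1$. Choose $\rho\in(0,1)$ with $P_\theta\ge\rho P_{\theta'}$ for all $\theta,\theta'$.

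For $Y\ge0$, put
$$H_Y(v)=E[Y\wedge v]=\int_0^vP(Y>x)\,dx,\qquad \tau_Y(v)=v/H_Y(v).$$
Unless $Y=0$ a.s., the function $\tau_Y$ is continuous, nondecreasing and unbounded. We abbreviate $H=H_R$, $\tau=\tau_R$ and $H_k=H_{g_k}$. Since $G_i(\theta)\le S_i(R)$, (6) implies $H(v)\to\infty$. Our goal is
$$\limsup_{v\to\infty}\ \frac{\log\log v}{\log v}\,\log H(v)\le\kappa.\tag{13}$$

Call a nonnegative function $\varepsilon$ *thin* if $\sum_{j\ge j_0}\sup_{2^j\le x<2^{j+1}}\varepsilon(x)<\infty$ for some $j_0$. Thinness is preserved by sums, by constant multiples, and by passing to $\sup_{ax\le y\le a'x}\varepsilon(y)$ for fixed $0<a\le a'$. Below, $\varepsilon$ denotes a thin function that may change from line to line. Let
$$p(i)=\sum_\theta P_\theta(\theta\text{ leads at time }i).$$

**Lemma 3 (Summable risk).** The function $p(\lfloor x\rfloor)$ is thin.

*Proof.* Fix $\theta$. Let $i_j\in[2^j,2^{j+1})$ maximize the $P_\theta$-probability that $\theta$ leads. Let $\xi_j$ be the indicator of this event and $p_j$ its mean.

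For $j<j'$, the first $i_{j'}$ observations contain $r=2^{j'-j-1}$ disjoint blocks of length $i_j$. The conditional expectations of $\xi_{j'}-p_{j'}$ given these blocks are independent and centered. They have equal variances, because $\xi_{j'}$ is symmetric in the observations. By Bessel's inequality, each variance is at most $p_{j'}/r$. Conditioning on the first block gives
$$|\operatorname{Cov}(\xi_j,\xi_{j'})|\le\sqrt{p_jp_{j'}/r}.$$
Thus $\operatorname{Var}\sum_{j\le J}\xi_j\le C\sum_{j\le J}p_j$. If $\sum p_j=\infty$, Chebyshev's inequality gives $\sum\xi_j=\infty$ a.s., contradicting (6). ∎

**Lemma 4 (Basic estimates).**

(a) For $Y\ge0$,
$$P_\theta(S_i(Y)\ge v)\le\frac{iH_Y(v)}{\rho v},\qquad P_\theta(S_i(Y)\le v)\le\exp\Big(1-\frac{\rho iH_Y(v)}{2v}\Big).$$

(b) Suppose that $H_j(v)=o(H(v))$ along a sequence $v\to\infty$. Then there are times $i\to\infty$ at which $P_\theta(S_i(g_j)<S_i(g_k))\to1$, for every $k$ with $\liminf H_k/H>0$ along that sequence.

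(c) Let $\Gamma$ be an event for $i$ observations on which none of them lies in $B$. If adding any observation from $B$ to an outcome in $\Gamma$ makes $\theta$ lead, then
$$p(i+1)\ge\rho(i+1)P(B)P_\theta(\Gamma).$$
Similarly, if one observation is added from each of two disjoint sets $B,B'$ that $\Gamma$ avoids, then
$$p(i+2)\ge\rho^2(i+1)^2P(B)P(B')P_\theta(\Gamma).$$

(d) If $\tau_Y(v)P(Y'>v)\le\varepsilon(\tau_Y(v))$ on $[v',v'']$ for a fixed thin $\varepsilon$, then
$$H_{Y'}(v'')-H_{Y'}(v')\le o(1)H_Y(v'')$$
as $v'\to\infty$, uniformly in $v''$.

*Proof.* For (a), apply Markov's inequality to $S_i(Y\wedge v)$ and to $e^{-S_i(Y)/v}$, using $1-e^{-x}\ge(x\wedge1)/2$.

For (b), take $i=\lceil a(v)\tau(v)\rceil$, where $a(v)\to\infty$ and $a(v)H_j(v)/H(v)\to0$, and apply (a).

For (c), different positions of the added observations give disjoint events.

For (d), let $\varepsilon_j$ be the supremum of $\varepsilon$ on $[2^j,2^{j+1})$. On the part of $[v',v'']$ where $\tau_Y$ lies in this range, $P(Y'>v)\le2^{-j}\varepsilon_j$ and $v\le2^{j+1}H_Y(v'')$. That part contributes at most $2\varepsilon_jH_Y(v'')$ to the integral. Sum over $j\ge\lfloor\log_2\tau_Y(v')\rfloor$. ∎

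**Step 1: one observation rarely penalizes two hypotheses.** For large $v$, put
$$i=\lfloor\rho\tau(v)/4\rfloor,\qquad \Gamma_0=\{S_i(R)<v/2\}.\tag{14}$$
By Lemma 4(a), $P_\theta(\Gamma_0)\ge1/2$ for every $\theta$. Adding an observation with $g_\theta=0$ and $W>v$ makes $\theta$ lead. Lemmas 3 and 4(c), summed over $\theta$, give $\tau(v)P(W>v)\le\varepsilon(\tau(v))$.

For fixed $\delta\in(0,1]$, we have $\delta\tau(v)\le\tau(\delta v)\le\tau(v)$. Hence
$$\tau(v)P(W>\delta v)\le\varepsilon(\tau(v)),\tag{15}$$
with $\varepsilon$ depending on $\delta$. Lemma 4(d) and $H\to\infty$ now give $H_W=o(H)$.

**Step 2: the three penalties have comparable sizes.** Let $D=|g_1-g_2|$. Fix $a>0$ so small that $\exp(1-\rho^2/(160a))<1/8$. We show that $\liminf H_D/H\ge a$. Suppose otherwise. We first deduce that $ED<\infty$, and for this we may assume that $D$ is not a.s. zero.

Consider a large $v$ with $H_D(v)\le2aH(v)$. Put $x=\tau_D(v)$ and $i=\lfloor\rho x/8\rfloor$. Since $2ax\ge\tau(v)$, there is $\bar v\ge v$ with $\tau(\bar v)=2ax$. Let
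$$\Gamma=\{S_i(D)<v,\ \ S_i(W)<\bar v,\ \ S_i(R)>5\bar v\}.$$
By Lemma 4(a), the three conditions fail with probabilities at most $1/8$, $o(1)$ and $\exp(1-\rho i/(20ax))$, respectively. So $P_\theta(\Gamma)\ge1/2$ for large $v$.

Pointwise, $\max\{g_1,g_2\}\le W+D$ and $R\le g_3+W+D$. On $\Gamma$, therefore, $S_i(g_1)$ and $S_i(g_2)$ are below $2\bar v$, while $S_i(g_3)>3\bar v$. Adding an observation with $g_2-g_1>v$ and $W\le\bar v$ makes $1$ lead. The symmetric observation makes $2$ lead. By Lemma 4(c) and (15) at $\bar v$,
$$xP(D>v)\le xP(D>v,\ W\le\bar v)+xP(W>\bar v)\le\varepsilon(x).$$

By Lemma 4(d), $H_D(v'')\le\frac32H_D(v')$ whenever $v'$ is large and $H_D\le2aH$ throughout $[v',v'']$. Choose a large $v'$ with $H_D(v')<aH(v')$. Since $H$ is nondecreasing, the continuous ratio $H_D/H$ can never reach $2a$ afterwards. Hence $H_D$ is bounded, that is, $ED<\infty$.

It follows that $H_1\le H_W+H_D=o(H)$ and $H_3\sim H$. By Lemma 4(b), $S_i(g_1)<S_i(g_3)$ with $P_1$-probability tending to one along some times. On this event, $G_i(1)\le S_i(D)=O(i)$. This contradicts (6), so $\liminf H_D/H\ge a$.

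The same argument applies to each pair, so $\liminf(H_j+H_k)/H\ge a$ for $j\ne k$. If $H_j/H\to0$ along a sequence, Lemma 4(b) would make $j$ lead with $P_j$-probability tending to one, again contradicting (6). Thus there are $c_1\in(0,1)$ and an integer $t_0\ge0$ with
$$H_k(v)\ge c_1H(v)\qquad(k=1,2,3,\ \ v\ge e^{t_0}).\tag{16}$$

**Step 3: two penalties rarely grow at the same scale.** Put $h_k(v)=\tau(v)P(g_k>v)\le1$. The sets $B_k=\{g_k>v,\ W\le v/4\}$ are disjoint. Adding one observation from $B_j$ and one from $B_k$ to $\Gamma_0$ makes the third hypothesis lead. Lemma 4(c) and (15) give
$$h_j(v)h_k(v)\le\varepsilon(\tau(v))\qquad(j\ne k).\tag{17}$$
In particular, $\min_kh_k(v)\to0$.

For $\beta=4/c_1$ and every $k$, (16) gives
$$c_1H(\beta v)\le H_k(\beta v)\le H(v)\big(1+\beta h_k(v)\big).$$
Choosing the minimizing $k$ shows that $\tau(\beta v)\ge2\tau(v)$ for large $v$. Each dyadic range thus contains $\tau(e^t)$ for a bounded number of integers $t\ge t_0$. Consequently,
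$$\sum_t\varepsilon(\tau(e^t))<\infty\quad\text{for every thin }\varepsilon.\tag{18}$$

For integers $t\ge t_0$, write
$$h_{k,t}=h_k(e^t),\qquad y_k(t)=\log E_k[g_k\wedge e^t].$$
From (17), (18) and $\tau(e^{t+s})\le e^s\tau(e^t)$, we obtain
$$\sum_t\sum_{j\ne k}h_{j,t}h_{k,t}<\infty,\qquad h_{k,t}\ge e^{-s}h_{k,t+s}\quad(s\ge0).\tag{19}$$
Moreover,
$$H_k(e^{t+1})-H_k(e^t)\le2h_{k,t}H(e^t).\tag{20}$$
Together with (16), this gives a constant $C$ with
$$|y_k(t)-\log H(e^t)|\le C,\qquad 0\le y_k(t+1)-y_k(t)\le Ch_{k,t}.\tag{21}$$

**Step 4: counting phases.** Fix $\eta\in(0,1/3)$. Let $T$ be a large integer, and put $\ell=\lfloor(1-3\eta)\log T\rfloor$. Call a pair $(k,t)$ with $t_0\le t<T$ *active* if $h_{k,t}>T^{-\eta}$.

List the active pairs by increasing $t$, breaking ties arbitrarily. A *phase* is a maximal run in this list with the same $k$. Let there be $K$ phases, and let $(k_m,s_m)$ be the first pair of phase $m$.

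Call phase $m\ge2$ *separated* if the preceding pair $(j,t)$ has $t<s_m-\ell$. There are at most $T/\ell$ such phases. For any other phase $m\ge2$, (19) gives
$$h_{j,t}h_{k_m,t}\ge T^{-2\eta}e^{-\ell}\ge T^{-1+\eta}.$$
Different phases have different preceding pairs. By (19), there are $O(T^{1-\eta})$ phases that are not separated. Hence
$$K\le T/\ell+O(T^{1-\eta}).\tag{22}$$

**Step 5: a constraint on the two other hypotheses.** Call a separated phase $m$ *good* if
$$y_l(s_m)-y_j(s_m)\le b_{lj}+\eta\qquad\text{for all }j,l\ne k_m.\tag{23}$$
We show that only $O(T^\eta)$ separated phases are not good.

Suppose that (23) fails for $j,l$. Put $v=e^{s_m}\ge e^\ell$, and take $i$ and $\Gamma_0$ from (14). Then
$$E_j[g_l\wedge v]\ge e^{-b_{lj}}E_l[g_l\wedge v]>e^\eta E_j[g_j\wedge v].$$
By (16), for large $T$ the $P_j$-mean of $S_i(g_l\wedge v-g_j\wedge v)$ is at least $2\delta v$, where $\delta=\eta\rho^2c_1/16$.

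No pair with $s_m-\ell\le t<s_m$ is active. Splitting the following integral at $ve^{-\ell}$ and using (20), we get, for each $k$,
$$E[(g_k\wedge v)^2]=2\int_0^vxP(g_k>x)\,dx\le2vH(v)\big(e^{-\ell}+2\ell T^{-\eta}\big).$$
Since $iH(v)\le v$, the $P_j$-variance of the sum is $o(v^2)$ as $T\to\infty$, uniformly over separated phases. Truncation has no effect on $\Gamma_0$. By Chebyshev's inequality, the event
$$\Gamma=\Gamma_0\cap\{S_i(g_l-g_j)>\delta v\}$$
therefore has $P_j(\Gamma)\ge1/4$ for large $T$.

Adding an observation with $g_{k_m}>v$ and $W\le\delta v$ to $\Gamma$ makes $j$ lead. Lemma 4(c) and (15) give
$$T^{-\eta}<h_{k_m,s_m}\le\varepsilon(\tau(e^{s_m})),$$
where $\varepsilon$ does not depend on $T$. Separated phases have distinct starting points, so (18) proves the claim.

**Step 6: the gain per phase.** If $K\le1$, some hypothesis is never active, and (21) gives $\log H(e^T)=O(T^{1-\eta})$. Assume now that $K\ge2$. For $2\le m\le K$, let $l_m$ be the hypothesis different from both $k_{m-1}$ and $k_m$, and put $z_m=y_{l_m}(s_m)$.

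For $2\le m<K$, both $l_m$ and $l_{m+1}$ differ from $k_m$. Hypothesis $l_{m+1}$ is inactive on $[s_m,s_{m+1})$, except possibly at $s_m$ when phase $m$ is not separated. By (21) and (23),
$$z_{m+1}-z_m\le b_{l_{m+1}l_m}+\eta+CT^{-\eta}(s_{m+1}-s_m)+3C\cdot1_{\{m\text{ not good}\}}.\tag{24}$$
Likewise, $z_2=O(T^{1-\eta})$ and $\log H(e^T)\le z_K+O(T^{1-\eta})$.

The sequence $(l_m)$ is a walk on three points that may pause but cannot reverse immediately. Indeed, $l_m=l_{m+2}\ne l_{m+1}$ would force $k_m=k_{m+1}$. Give each step the weight $b_{l_{m+1}l_m}$. Any three consecutive steps have total weight at most $3\kappa$:

- If all three are moves, they go around the triangle, and their weight is one of the sums in (7).
- If there are two opposite moves and a pause, their weight is $b_{lj}+b_{jl}\le b_{lj}+b_{jk}+b_{kl}\le3\kappa$.
- In all other cases, the moves form part of an oriented triangle, and all weights are nonnegative.

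Summing (24) and using (22) and Step 5, we get
$$\log H(e^T)\le(\kappa+\eta)\,T/\ell+O(T^{1-\eta}).$$
Let $T\to\infty$ and then $\eta\to0$. Since $H$ is nondecreasing, (13) follows.

**Step 7: the beliefs.** Choose $\kappa<c'<c''<c$, and put $v_i=i^{1+c''/\log\log i}$. By (13) and Lemma 4(a), for large $i$,
$$P_\theta(S_i(R)\ge v_i)\le\rho^{-1}\,i^{-(c''-c')/\log\log i}.$$
These bounds are summable along $i=2^j$. The Borel–Cantelli lemma and monotonicity give, a.s. for large $i$,
$$S_i(R)\le v_{2i}=o\big(i^{1+c/\log\log i}\big).$$
On every network, $G_i^w(\theta^\star)\le S_i(R)$. The result follows from (5). ∎

## APPENDIX E: PROOF OF THEOREM 3

We may assume that $r$ is nondecreasing and $r(i)\ge i^2$. Choose a set $B$ with $P_1(B)>P_2(B)$, and put
$$f_1=2+1_B-\tfrac12\big(P_1(B)+P_2(B)\big),\qquad f_2=2.$$
These functions take values in $[1,3]$ and satisfy $E_1(f_1-f_2)>0$ and $E_2(f_2-f_1)>0$. Define $f_3,f_4$ in the same way for the pair $\{3,4\}$, and put $f_\theta=4$ for $\theta>4$.

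Use the levels of Lemma 2 for these functions, with $\eta=1/2$. Choose increasing numbers $V_m$ with
$$V_{m+1}\ge m\,n_{m+1}V_m,\qquad V_m\ge2r(n_{m+2}).$$
Let $\Pi_m=\{1,2\}$ for odd $m$ and $\Pi_m=\{3,4\}$ for even $m$. On $Z_m$, set $g_\theta=V_mf_\theta$ if $\theta\in\Pi_m$ or $\theta>4$. All other penalties are zero.

Let $n_m\le i<n_{m+1}$ with $m$ large, so that no level above $m+1$ has been visited. Suppose first that $\theta^\star\le4$, and let $\theta'$ be the other member of its pair. By Lemma 2 and $iq_{m'}\ge\sqrt{m'}$, each sufficiently large level $m'\le m$ with $\theta^\star\in\Pi_{m'}$ contributes at least $V_{m'}$ to $S_i^w(g_{\theta^\star}-g_{\theta'})$. The finitely many smaller levels contribute $O(i)$. There are two cases.

- If $\theta^\star\in\Pi_m$ or $S_i^w(1_{Z_{m+1}})=0$, level $m+1$ contributes nothing to this difference. Then $G_i^w(\theta^\star)\ge V_{m-1}-O(i)$.
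- Otherwise, $S_i^w(g_{\theta^\star})\ge w_{\min}V_{m+1}$, where $w_{\min}=\inf\{w_s:w_s>0\}$ is positive by (4). Each member of $\Pi_m$ has weighted penalty at most $3iV_m$. Thus $G_i^w(\theta^\star)\ge(mw_{\min}-3)n_{m+1}V_m\ge V_m$.

If $\theta^\star>4$, then $g_{\theta^\star}-g_1\ge V_m1_{Z_m}$, and Lemma 2 gives $G_i^w(\theta^\star)\ge V_m$.

In every case, $G_i^w(\theta^\star)\ge2r(i)-O(i)$. Apply (5). ∎

## APPENDIX F: PROOF OF COROLLARY 1

By the strong law, with probability tending to one as $N\to\infty$,
$$d_1Ni\le U_{Ni}(\theta)\le d_2Ni\qquad\text{for all }i\ge1\text{ and }\theta\ne\theta^\star.$$
The adversary's term in (8) does not depend on $N$. For $c'>0$, the function $i^{c'/\log\log i}$ is eventually increasing, and it equals $N^{cc'+o(1)}$ at $i=N^{c\log\log N}$.

For part 1, take $c'>\kappa$ with $cc'<1$. By Step 7 of Appendix D, the maximum of $S_i(R)/i$ over $i\le N^{c\log\log N}$ is a.s. $o(N)$. Thus, with probability tending to one, (8) is negative at all these times for every $\theta\ne\theta^\star$.

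For parts 2 and 3, it suffices by (8) that $G_i(\theta^\star)/(Ni)\to\infty$ a.s. as $N\to\infty$, uniformly over the stated times. For part 2, use Appendix C with $w\equiv1$ and a constant $c'<\kappa$ satisfying $cc'>1$. For part 3, use Appendix E with $w\equiv1$ and
$$r(i)=i\,\big(1+\max\{N:t(N)\le i\}\big)^2,$$
where the maximum of the empty set is zero. ∎
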